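# Sharp entropy bounds in competitive on-line prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Vovk bounded the regret of on-line regression against a compact class of prediction rules by, essentially, $C(\mathcal H_\epsilon+\epsilon N)$, where $\mathcal H_\epsilon$ is the metric entropy in the supremum norm. Later chaining bounds have the optimal order for the worst class of a given polynomial entropy. We strengthen Vovk's theorem so that it becomes optimal for individual classes. The new bound covers the class by balls of a freely chosen reproducing kernel Hilbert space. For every convex class, bounded by $1$ and containing $0$, whose minimax regret varies regularly with exponent below $1/3$, the bound is within a constant factor of that regret. When the exponent is $0$, it is asymptotically exact. In particular, every such class of finite-dimensional or analytic type has minimax regret $(2+o(1))\mathcal H_{1/\sqrt N}$. For entropy exponent $\gamma$ we determine all possible regret exponents. The smallest is $\min\{\gamma/(2\gamma+2),1/3\}$.

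## 1 Introduction

The basic result of Vovk's paper [18] (Theorem 2) concerns a compact set $\mathcal F$ of continuous prediction rules. It gives a strategy whose cumulative square loss after $N$ rounds exceeds that of any $F\in\mathcal F$ by at most
$$
C\inf_{0<\epsilon\le 1/2}\Bigl(\mathcal H_\epsilon(\mathcal F)+\log\log\frac1\epsilon+\epsilon N+1\Bigr). \tag{1}
$$
Vovk applies this to the types of compact classes distinguished by Kolmogorov and Tikhomirov [9], and singles out lower bounds as perhaps the most important open problem.

For $\mathcal H_\epsilon\asymp\epsilon^{-\gamma}$, the order of (1) is $N^{\gamma/(\gamma+1)}$. Rakhlin and Sridharan [14] lowered this to $N^{\gamma/(\gamma+2)}$ for $\gamma<2$ and to $N^{1-1/\gamma}$ for $\gamma>2$. Gaillard and Gerchinovitz [5] gave an explicit chaining strategy, and [10] gives adaptive strategies for Besov spaces. These exponents are optimal for the worst class of the given entropy. For a given class, the theory of [14] uses complexities defined on trees. It does not identify the leading constant, nor say how small the regret can be when the metric entropy is large.

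We address both questions. After the preliminaries of §2, we prove in §3 a bound that contains (1), and we state our main result: for convex classes with regret exponent below $1/3$, this bound is also a lower bound, up to a factor that tends to $1$ as the exponent tends to $0$. The upper bound is easy. The work, done in §4, is to show that small regret forces the existence of a suitable kernel.

The following two sections return to ordinary metric entropy. In §5 we find the exact asymptotics of the minimax regret for convex classes of types I and II (finite-dimensional and analytic). In §6 we find the exact range of regret exponents for type III (Sobolev-type), and show that neither convexity nor the threshold $1/3$ can be dispensed with. Open questions are collected in §7.

## 2 The protocol and two simple strategies

Let $\mathbf X$ be a non-empty set. In round $n=1,2,\dots$, Predictor sees a signal $x_n\in\mathbf X$, outputs $\mu_n\in\mathbb R$, and then sees an observation $y_n\in[-1,1]$. The regret against $F:\mathbf X\to\mathbb R$ is
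$$
\operatorname{Reg}_N(F):=\sum_{n=1}^N(y_n-\mu_n)^2-\sum_{n=1}^N(y_n-F(x_n))^2 .
$$
The *minimax regret* $R_N=R_N(\mathcal F)$ is the infimum, over Predictor's strategies, of the supremum of $\operatorname{Reg}_N(F)$ over all data and all $F\in\mathcal F$. If the rules in $\mathcal F$ are bounded by $1$, then $R_N$ is non-decreasing, because a further round with $y=F(x)$ cannot lower the regret against $F$.

We measure entropy in nats. Thus $\mathcal H_\epsilon=\mathcal H_\epsilon(\mathcal F)$ is the natural logarithm of the smallest size of an $\epsilon$-net in $\mathcal F$ for the supremum norm.

### Aggregating algorithm

**Lemma 1** ([17]). *Given countably many strategies with predictions in $[-1,1]$, and positive weights $w_i$ summing to $1$, there is a strategy with predictions in $[-1,1]$ whose cumulative loss never exceeds that of the $i$th strategy by more than $2\ln(1/w_i)$.*

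### Gradient descent

By a *kernel* we mean a positive semidefinite function $Q$ on $\mathbf X^2$. Let $E(Q)$ be the unit ball of its reproducing kernel Hilbert space. Equivalently, $f\in E(Q)$ if and only if $Q(x,x')-f(x)f(x')$ is positive semidefinite [1].

A *$(\delta,\epsilon)$-cell*, where $\delta,\epsilon\ge0$, is a set of the form
$$
\{c+f+e:\ f\in\delta E(Q),\ \|e\|_\infty\le\epsilon\},
$$
where $c:\mathbf X\to\mathbb R$ is arbitrary and $Q(x,x)\le1$ for all $x$.

**Lemma 2.** *For each $(\delta,\epsilon)$-cell there is a strategy with predictions in $[-1,1]$ such that $\operatorname{Reg}_N(F)\le12\delta\sqrt N+4\epsilon N$ for all $N$ and all $F$ in the cell.*

**Proof.** We use projected gradient descent [20]. Start from $f_1=0$. Let $\mu_n$ be $z_n:=c(x_n)+f_n(x_n)$ clipped to $[-1,1]$, and put $g_n:=2(\mu_n-y_n)\in[-4,4]$. Let $f_{n+1}$ be the Hilbert space projection of $f_n-\eta_ng_nQ(x_n,\cdot)$ onto $\delta E(Q)$, where $\eta_n:=\delta/(2\sqrt n)$.

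Clipping ensures $g_n(\mu_n-z_n)\le0$. For $F=c+f+e$, convexity of the loss therefore gives
$$
\operatorname{Reg}_N(F)\le\sum_{n=1}^N g_n(z_n-F(x_n))\le\sum_{n=1}^N g_n(f_n(x_n)-f(x_n))+4\epsilon N .
$$
The last sum is zero if $\delta=0$. Otherwise the usual telescoping of $\|f_n-f\|^2$ bounds it by $(2\delta)^2/(2\eta_N)+8\sum_{n\le N}\eta_n\le12\delta\sqrt N$. ∎

## 3 Performance guarantees based on kernel entropy: general results

### Arbitrary benchmark classes

Define the *kernel entropy* $\mathcal K_{\delta,\epsilon}(\mathcal F)$ as the logarithm of the smallest number of $(\delta,\epsilon)$-cells with a common kernel that cover $\mathcal F$. The minimum is taken over the kernel too. A cell has diameter at most $2(\delta+\epsilon)$ in the supremum norm, so
$$
\mathcal H_{2(\delta+\epsilon)}\le\mathcal K_{\delta,\epsilon}\le\mathcal H_\epsilon . \tag{2}
$$
Put
$$
B_N=B_N(\mathcal F):=\inf_{\delta,\epsilon\ge0}\Bigl(2\mathcal K_{\delta,\epsilon}(\mathcal F)+17\delta\sqrt N+8\epsilon N\Bigr).
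$$

**Theorem 1.** *For every non-empty class $\mathcal F$ we have $R_N\le B_N$. Moreover, a single strategy with $|\mu_n|\le1$ satisfies, for all $N$ and all $F\in\mathcal F$,*
$$
\operatorname{Reg}_N(F)\le B_N+4\ln(3+\log_2N)+1 . \tag{3}
$$

**Proof.** For the first claim, take a cover by cells and mix the strategies of Lemma 2 with equal weights, using Lemma 1.

For the second, we may assume that some finite cover exists. For each $i\ge0$ choose a cover, by $M_i$ cells, that minimizes $2\ln M_i+12\delta2^{i/2}+4\epsilon2^i$ to within $1$. Give each of its cells the weight $1/((i+1)(i+2)M_i)$. Given $N$, apply Lemmas 1 and 2 with $i=\lceil\log_2N\rceil$, noting that $N\le2^i<2N$ and $12\sqrt2<17$. ∎

Taking $\delta=0$ and using (2), we recover (1). Indeed, the term $\log\log N$ is absorbed by $\epsilon N$ if $\epsilon\ge N^{-1/2}$, and by $\log\log(1/\epsilon)+1$ otherwise.

**Remark.** Aggregating local strategies attached to the elements of a cover is the scheme of [4] and [5]. In the statistical setting, the extra square root gained by measuring entropy in a Hilbert norm is exploited in [19].

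### Convex benchmark classes

Call $\mathcal F$ *admissible* if it is a convex set of functions $\mathbf X\to[-1,1]$ that contains $0$ and at least one other function. Compactness is not assumed. For such classes Theorem 1 has a converse.

**Theorem 2.** *For each $\beta\in(0,1/3)$ there are constants $c_\beta$ and $C_\beta$ such that, for every admissible class and every $N$,*
$$
R_N\ \le\ B_N\ \le\ c_\beta\sup_{M\ge N}\Bigl(\frac NM\Bigr)^{\beta}R_M+C_\beta . \tag{4}
$$
*One can take $c_\beta=1+O(\sqrt\beta)$ as $\beta\to0$.*

Lemma 3 below, with $k=1$, shows that $R_N$ grows at least logarithmically for an admissible class. So the additive terms in (3) and (4) are negligible.

If $R_N$ varies regularly with exponent less than $\beta$, the supremum in (4) is asymptotic to $R_N$, by Potter's bound ([2], Theorem 1.5.6). The strategy of Theorem 1 is then minimax up to the factor $c_\beta+o(1)$. If $R_N$ varies slowly, we can let $\beta\to0$, and the strategy has regret at most $(1+o(1))R_N$.

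## 4 From small regret to a kernel

Throughout this section $\mathcal F$ is admissible. We first show that small regret makes the projections of $\mathcal F$ small in volume. We then turn the volume bounds into a cover by cells.

### Volumes of projections

Let $w$ be a finitely supported probability measure on $\mathbf X$, and let $\psi=(\psi_1,\dots,\psi_k)$ be orthonormal in $L^2(w)$. Let $A_{w,\psi}\subseteq\mathbb R^k$ be the closure of $\{\int F\psi\,dw:F\in\mathcal F\}$. For $T>0$ set
$$
G(T):=\max\Bigl\{0,\ \sup_{k,w,\psi}\Bigl(\ln\operatorname{vol}A_{w,\psi}+\frac k2\ln\frac T{2\pi e}\Bigr)\Bigr\}.
$$
This function is non-decreasing. We will use the fact that the volume of the Euclidean unit ball in $\mathbb R^k$ lies between $(2/\sqrt k)^k$ and $(2\pi e/k)^{k/2}$.

**Lemma 3.** *For all $T,\epsilon>0$, all $s\in(0,1)$ and all $N$,*
$$
G(T)\le\mathcal H_\epsilon+T\epsilon^2,\qquad R_N\ge2(1-s^2)\,G(s^2N).
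$$

**Proof.** By Bessel's inequality, $A:=A_{w,\psi}$ is covered by $e^{\mathcal H_\epsilon}$ Euclidean balls of radius $\epsilon$. The expression under the supremum is thus at most $\mathcal H_\epsilon+\frac k2\ln(T\epsilon^2/k)\le\mathcal H_\epsilon+T\epsilon^2$.

The second inequality uses the standard link between cumulative risk and mutual information [8]. Clearly $R_N\ge0$, so we may suppose $\operatorname{vol}A>0$. Restrict the signals to the support of $w$ and replace the restricted class by its closure; the latter step does not change the regret.

Let $U$ be uniform on $A$. Let $F_U$ be the element of least Euclidean norm in the class satisfying $\int F_U\psi\,dw=U$. Given $U$, generate independent pairs with $x_n\sim w$ and with $y_n\in\{-1,1\}$ of conditional mean $p_n:=sF_U(x_n)$. By convexity, $sF_U$ belongs to the class.

Let $m_n\in[-s,s]$ be the conditional mean of $y_n$ given only $x_n$ and the earlier data. The expected regret of any strategy against $sF_U$ is $\sum_n\mathbb E(\mu_n-p_n)^2$. Hence
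$$
R_N\ge\sum_{n=1}^N\mathbb E(m_n-p_n)^2 .
$$
The Kullback–Leibler divergence between the distributions on $\{-1,1\}$ with means $p$ and $m$ has second derivative $1/(1-p^2)$ in $p$. For $p,m\in[-s,s]$ it is therefore at most $(p-m)^2/(2(1-s^2))$. By the chain rule, the mutual information $I$ between $U$ and the data satisfies $I\le R_N/(2(1-s^2))$.

On the other hand, $\hat U:=(sN)^{-1}\sum_ny_n\psi(x_n)$ is unbiased for $U$, and $\mathbb E|\hat U-U|^2\le k/(s^2N)$. Gaussian distributions maximize differential entropy for a given second moment. So the conditional entropy of $U$ given the data is at most $\frac k2\ln\frac{2\pi e}{s^2N}$, and
$$
I\ge\ln\operatorname{vol}A+\frac k2\ln\frac{s^2N}{2\pi e}. \qquad ∎
$$

### A covering lemma

Write $\mathcal N(K,D)$ for the smallest number of translates of $D$ that cover $K$. We use three results of convex geometry.

* **Pisier's theorem** ([13], Chapter 7). For each $\theta>1/2$ there is $C_\theta$ such that every symmetric convex body $K\subseteq\mathbb R^m$ admits a centred ellipsoid $D$ with
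$$
\max\{\mathcal N(K,tD),\mathcal N(D,tK)\}\le\exp(C_\theta mt^{-1/\theta})\quad\text{for all }t\ge1 .
$$
* **The Steiner–Kubota formula** [15]. Let $B$ be the Euclidean unit ball in $\mathbb R^m$ and $P_k$ a uniformly random orthogonal projection of rank $k$. For compact convex $K$,
$$
\frac{\operatorname{vol}(K+B)}{\operatorname{vol}B}=1+\sum_{k=1}^m\binom mk\,\mathbb E\,\frac{\operatorname{vol}P_kK}{\operatorname{vol}P_kB}.
$$
* **The Rogers–Shephard inequality** [15]. For compact convex $A\subseteq\mathbb R^k$, $\operatorname{vol}(A-A)\le4^k\operatorname{vol}A$.

The next lemma follows the dimension-halving method of Milman and Pisier ([11]; [13], Chapter 9; see also [7]). Its first part is a form of their comparison between volumes and entropy.

**Lemma 4.** *Let $K$ be a symmetric compact convex set in a finite-dimensional Euclidean space with unit ball $B$. Let $a>1/2$, let $g\ge0$, and let $n\ge1$ be an integer. Suppose that every orthogonal projection $P$ of rank $k\ge1$ satisfies*
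$$
\frac{\operatorname{vol}PK}{\operatorname{vol}PB}\le\begin{cases}e^g,&k\le n,\\ (n/k)^{ak},&k>n.\end{cases}
$$
*Then, with $C$ depending only on $a$:*

*(i) $K$ is covered by at most $e^{g+Cn}$ translates of $CB$;*

*(ii) if $a>1$, $K$ is covered by at most $e^{g+Cn}$ translates of a possibly degenerate ellipsoid whose squared semi-axes sum to at most $Cn$.*

**Proof.** Choose $b\ge0$ and $1/2<\theta<\theta'<a-b$, with $b=0$ for (i) and $b>1/2$ for (ii). Let $V_0$ be the span of $K$. We construct decreasing subspaces $V_i$. Write $m_i:=\dim V_i$ and $q_i:=m_i/n$, and let $K_i$ be the orthogonal projection of $K$ onto $V_i$.

If $m_i>2n$, take Pisier's ellipsoid $D_i$ for $K_i$. Let $V_{i+1}$ be spanned by its $\lfloor m_i/2\rfloor$ longest axes, and $W_i$ by the other axes. Stop at the first index $\ell$ with $m_\ell\le2n$. For $i<\ell$ we have $q_i>2$ and $q_i\ge2q_{i+1}$. So for each $c>0$ the sum $\sum_{i<\ell}q_i^{-c}$ is bounded in terms of $c$.

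Fix $i<\ell$ and put $k:=\lfloor m_i/2\rfloor+1>m_i/2>n$. Let $\sigma_i$ be the $k$th largest semi-axis of $D_i$, and let $P$ project onto the $k$ longest axes. Then
$$
\sigma_i^k\operatorname{vol}PB\le\operatorname{vol}PD_i\le e^{C_\theta m_i}\operatorname{vol}PK ,
$$
which gives $\sigma_i\le Cq_i^{-a}$.

The projection of $D_i$ onto $W_i$ lies in $\sigma_iB$. Apply Pisier's bound with $t=q_i^{\theta'}$. It shows that the projection of $K$ onto $W_i$ is covered by at most $\exp(Cnq_i^{1-\theta'/\theta})$ balls of radius $Cq_i^{\theta'-a}$.

For the last subspace, a maximal $2$-separated set and the Steiner–Kubota formula give, within $V_\ell$,
$$
\mathcal N(K_\ell,2B)\le\operatorname{vol}(K_\ell+B)/\operatorname{vol}B\le2^{2n}e^g .
$$
Take the product of these covers. It covers $K$ by at most $e^{g+Cn}$ translates of a product of balls, with radius $2$ in $V_\ell$ and radius $Cq_i^{\theta'-a}$ in $W_i$.

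Since $\sum_iq_i^{2(\theta'-a+b)}$ is bounded, this product lies in the ellipsoid with semi-axes $C'$ in $V_\ell$ and $C'q_i^{-b}$ in $W_i$. For $b=0$ this ellipsoid lies in $C'B$. For $b>1/2$ its squared semi-axes sum to at most $C'^2n(2+\sum_iq_i^{1-2b})\le Cn$. ∎

### Construction of the kernel

Lemma 4 gives a different ellipsoid for each distribution of signals, while we need one ellipsoid for all of them. The difficulty is that covering numbers need not be preserved when kernels are averaged. Volume inequalities are preserved. We therefore pass from covers to volumes, average, and apply Lemma 4 a second time.

**Proposition 1.** *Let $\beta\in(0,1/3)$ and $T>0$, and suppose that $G(tT)\le gt^\beta$ for all $t\ge1$. Then, for every integer $n\ge1$,*
$$
\mathcal K_{\delta,0}(\mathcal F)\le g+Cn\qquad\text{for}\qquad\delta=Ce^{2g/n}\,\frac n{\sqrt T},
$$
*where $C$ depends only on $\beta$.*

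**Proof.** Put $\kappa:=g/n$ and $\alpha:=\frac1{2\beta}-\frac12$. The assumption $\beta<1/3$ means that $\alpha>1$. For $j=0,1,\dots$ put
$$
n_j:=2^jn,\qquad g_j:=2^jg,\qquad T_j:=2^{j/\beta}T .
$$
Then $G(tT_j)\le g_jt^\beta$ for $t\ge1$.

Fix a finite non-empty $S\subseteq\mathbf X$. Let $K\subseteq\mathbb R^S$ be the closure of the restriction of $\mathcal F-\mathcal F$ to $S$. It is symmetric and convex, and it contains $\mathcal F|_S$. A kernel on $S$ is a positive semidefinite matrix $Q$, and $E(Q)$ is the image of the standard unit ball under $Q^{1/2}$.

*Step 1: one scale and one distribution.* Let $w$ be a probability measure with support $S$, and let $B_w$ be the unit ball of $L^2(w)$. Let $P$ be an orthogonal projection of rank $k$ in $L^2(w)$. Then $PK$ is isometric to a set $A_{w,\psi}-A_{w,\psi}$. Since $2\sqrt{2\pi e}<9$, the Rogers–Shephard inequality gives, for every $T'>0$,
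$$
\frac{\operatorname{vol}PK}{\operatorname{vol}PB_w}\le e^{G(T')}\bigl(9\sqrt{k/T'}\bigr)^k .
$$
Put $r_j:=9e^\kappa\sqrt{n_j/T_j}$. For $k\le n_j$, the choice $T'=T_j$ bounds the ratio by $e^{g_j}r_j^k$. For $k>n_j$, choose $T'=(k/n_j)^{1/\beta}T_j$. Then $G(T')\le\kappa k$, and the ratio is at most $r_j^k(n_j/k)^{\alpha k}$.

Apply Lemma 4(ii) with unit ball $r_jB_w$. The squared semi-axes of an ellipsoid $E(Q)$ in $L^2(w)$ sum to $\sum_xw(x)Q(x,x)$. So $K$ is covered by at most $e^{h_j}$ translates of some $E(Q)$ with $\sum_xw(x)Q(x,x)\le\delta_j^2$, where
$$
h_j:=2^j(g+Cn),\qquad\delta_j:=Ce^\kappa n_j/\sqrt{T_j}=2^{-j(\alpha-1/2)}\delta_0 .
$$
In particular, this $Q$ satisfies
$$
\operatorname{vol}(LK)\le e^{h_j}\operatorname{vol}(LE(Q))\quad\text{for all }k\ge1\text{ and all linear }L:\mathbb R^S\to\mathbb R^k. \tag{5}
$$

*Step 2: all distributions.* Let $\mathcal Q_j$ be the set of kernels on $S$ satisfying (5). The quantity $\operatorname{vol}(LE(Q))^{2/k}$ is a constant multiple of $\det(LQL^{\mathsf T})^{1/k}$, which is concave in $Q$ by Minkowski's determinant inequality. Hence $\mathcal Q_j$ is convex.

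We claim that some $Q_j\in\mathcal Q_j$ has $Q_j(x,x)<3\delta_j^2$ for all $x\in S$. Otherwise the convex set of diagonals of elements of $\mathcal Q_j$ can be separated from $(-\infty,3\delta_j^2)^S$, as in the usual proofs of factorization theorems. This gives a probability vector $w$ such that $\sum_xw(x)Q(x,x)\ge3\delta_j^2$ for all $Q\in\mathcal Q_j$. The average of $w$ and the uniform distribution has full support, and for it the same sum is at least $3\delta_j^2/2$. This contradicts Step 1.

*Step 3: all scales.* Choose $a$ with $1/2<a<\alpha-1/2$, and put
$$
Q:=\delta_0^2I+\sum_{j\ge0}4^{ja}Q_j .
$$
The series converges, $Q$ is positive definite, and $Q(x,x)\le C\delta_0^2$ for all $x\in S$. Also $E(Q_j)\subseteq2^{-ja}E(Q)$.

Give $\mathbb R^S$ the Euclidean structure with unit ball $E(Q)$. By (5), every orthogonal projection $P$ of rank $k$ satisfies
$$
\frac{\operatorname{vol}PK}{\operatorname{vol}PE(Q)}\le e^{h_j}2^{-jak}\quad\text{for all }j\ge0 .
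$$
For $k\le n$ take $j=0$, which gives the bound $e^{h_0}$. For $k>n$ take $j$ with $2^jn\le k<2^{j+1}n$. Then $h_j\le(\kappa+C)k$, and the ratio is at most $r^k(n/k)^{ak}$, where $r:=2^ae^{\kappa+C}\ge1$.

Lemma 4(i), with unit ball $rE(Q)$, now covers $K$ by at most $e^{h_0+Cn}$ translates of $CrE(Q)$. Rescale $Q$ to a kernel $Q^S$ with diagonal at most $1$. We have covered $\mathcal F|_S$ by at most $M:=\lfloor e^{g+Cn}\rfloor$ sets $c_i^S+\delta E(Q^S)$, with $\delta$ as in the statement. Neither $M$ nor $\delta$ depends on $S$.

*Step 4: the whole signal space.* Discard the sets that miss $\mathcal F|_S$, and repeat some of the others so that there are exactly $M$. Then $|c_i^S|\le1+\delta$ and $|Q^S|\le1$ pointwise.

Take an ultrafilter on the finite subsets of $\mathbf X$ that contains $\{S:x\in S\}$ for every $x$. Let $c_i$ and $Q^*$ be the pointwise limits of $c_i^S$ and $Q^S$ along it. Then $Q^*$ is a kernel with diagonal at most $1$.

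For each $F\in\mathcal F$ there is an index $i$ such that the family of $S$ with $F|_S\in c_i^S+\delta E(Q^S)$ belongs to the ultrafilter. For these $S$, the matrix $\delta^2Q^S-(F-c_i^S)\otimes(F-c_i^S)$ is positive semidefinite on $S$. This property passes to the limit, so $F\in c_i+\delta E(Q^*)$. ∎

### Proof of Theorem 2

The first inequality is part of Theorem 1. For the second, put $g_N:=\sup_{t\ge1}t^{-\beta}G(tN)$. We first show that
$$
B_N\le(2+19C\sqrt\beta)\,e^{4\sqrt\beta}\,g_N+19C, \tag{6}
$$
where $C$ is the constant of Proposition 1 for the exponent $\max\{\beta,1/4\}$. In particular, $C$ is absolute for $\beta\le1/4$.

We may assume $g_N<\infty$. Set
$$
\Lambda:=e^{4/\sqrt\beta},\qquad T:=\Lambda N,\qquad g:=\Lambda^\beta g_N,\qquad n:=\lfloor\sqrt\beta\,g\rfloor+1 .
$$
Then $G(tT)\le gt^\beta$ for $t\ge1$, so Proposition 1 applies. Since $e^{2g/n}\le\sqrt\Lambda$, its $\delta$ satisfies $\delta\sqrt N\le Cn$. Hence $B_N\le2g+19Cn$, which gives (6).

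Now let $t\ge1$ and $M:=\lceil tN/\beta\rceil$, so that $N\le M\le2tN/\beta$. Lemma 3 with $s^2=\beta$ gives $2G(tN)\le R_M/(1-\beta)$. Therefore
$$
2g_N\le\frac{(2/\beta)^\beta}{1-\beta}\,\sup_{M\ge N}\Bigl(\frac NM\Bigr)^\beta R_M .
$$
Together with (6), this proves (4) with $c_\beta=1+O(\sqrt\beta)$. ∎

## 5 Finite-dimensional and analytic benchmark classes

When the entropy grows slowly, the kernel can be eliminated from the bound.

**Corollary 1.** *Let $\mathcal F$ be admissible and totally bounded, and suppose that*
$$
\mathcal H_{\epsilon\mathcal H_\epsilon}\sim\mathcal H_\epsilon\qquad(\epsilon\to0). \tag{7}
$$
*Then*
$$
R_N\sim B_N\sim2\,\mathcal H_{1/\sqrt N},
$$
*and the strategy of Theorem 1 attains this regret without knowing $N$. In particular, for $\tau,m>0$,*
$$
\mathcal H_\epsilon\sim\tau\ln^m\frac1\epsilon\quad\Longrightarrow\quad R_N\sim2^{1-m}\tau\ln^mN .
$$

**Proof.** Put $h(T):=\mathcal H_{1/\sqrt T}$. Since $\mathcal F$ contains a segment, $\mathcal H_\epsilon\to\infty$. So (7) and monotonicity give $\mathcal H_{2\epsilon}\sim\mathcal H_\epsilon$, and $h$ varies slowly. By Potter's bound,
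$$
\sup_{t\ge1}t^{-\beta}h(tN)\sim h(N)\quad\text{for every }\beta>0. \tag{8}
$$
Lemma 3 gives $G(T)\le h(T)+1$. Using (6) and (8), and then letting $\beta\to0$, we obtain $R_N\le B_N\le(2+o(1))h(N)$.

Conversely, if $17\delta\sqrt N+8\epsilon N<2h(N)$, then $2(\delta+\epsilon)\le h(N)/\sqrt N$. By (2) and (7),
$$
B_N\ge2\min\{h(N),\mathcal H_{h(N)/\sqrt N}\}=(2-o(1))h(N).
$$
For fixed $\beta$, the supremum in (4) is therefore at least $(2-o(1))h(N)/c_\beta$.

Choose an integer $\Lambda$ with $\Lambda^{\beta/2}>c_\beta$. By the upper bound and (8) for $\beta/2$, the terms of this supremum with $M>\Lambda N$ are at most $(2+o(1))\Lambda^{-\beta/2}h(N)$. For large $N$ the supremum is thus attained at some $M\le\Lambda N$, so $R_{\Lambda N}\ge(2-o(1))h(N)/c_\beta$.

Monotonicity of $R_N$ and slow variation of $h$ give $\liminf R_N/h(N)\ge2/c_\beta$. It remains to let $\beta\to0$. ∎

**Remark.** Suppose $\mathcal F$ in Corollary 1 is the unit ball of a Banach space. Scaling the cells shows that $B_N(2^i\mathcal F)\le B_{4^iN}(\mathcal F)$. Mixing the strategies for the balls $2^i\mathcal F$ gives one strategy with regret at most $(2+o(1))\mathcal H_{1/\sqrt N}(\mathcal F)$ against every fixed rule in the space. This sharpens Theorem 3 of [18] for such spaces.

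### Examples

If $\mathcal F$ is admissible and spans a space of dimension $d<\infty$, then $\mathcal H_\epsilon\sim d\ln(1/\epsilon)$, and so $R_N\sim d\ln N$. This agrees with the known constant for linear regression [17].

Let $\mathcal F$ consist of the real $2\pi$-periodic functions that extend analytically to the strip $|\operatorname{Im}z|<h$ with modulus at most $1$. The corresponding class $U$ of complex-valued functions has entropy asymptotic to $(2/h)\ln^2(1/\epsilon)$ (Vitushkin; see [9], formula (130)). Since $U\subseteq\mathcal F+i\mathcal F\subseteq2U$, the entropy of $\mathcal F$ is asymptotically half of this. Therefore
$$
R_N\sim\frac{\ln^2N}{2h}.
$$

### Comparison with known results

Suppose $\mathcal H_\epsilon\sim\tau\ln^m(1/\epsilon)$. The bound (1) evaluates the entropy near the scale $1/N$. Even with the coefficient $2$ in front of $\mathcal H_\epsilon$, it would exceed the minimax regret by the factor $2^m$. The chaining bounds reach the scale $N^{-1/2}$, with coefficient $32$ in [14] and $50$ in [5]; the latter paper notes that $50$ can be reduced to $8$. Lemma 1 could be used to reduce it further. The main content of Corollary 1 is that the coefficient $2$ and the scale $N^{-1/2}$ are exact for every admissible class satisfying (7).

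For balls in a given Hilbert space, precise upper bounds are available through log-determinants [6]. For logarithmic loss and independent data, Haussler and Opper [8] relate minimax risk to Hellinger entropy. Mourtada [12] describes logarithmic-loss regret in Gaussian location models through intrinsic volumes. In those two papers the metric is the one induced by the statistical model. In Corollary 1 it is the supremum norm, and the signals are arbitrary.

## 6 Sobolev-type classes

For polynomial entropy, the results of §4 give inequalities in both directions.

**Corollary 2.** *Let $\mathcal F$ be admissible.*

*(i) If $\mathcal H_\epsilon=O(\epsilon^{-\gamma})$ with $0<\gamma<1$, then $B_N=O(N^{\gamma/(\gamma+2)})$.*

*(ii) If $R_N=O(N^\beta)$ with $0<\beta<1/3$, then $\mathcal F$ is totally bounded in the supremum norm, and*
$$
\mathcal H_\epsilon=O\bigl(\epsilon^{-2\beta/(1-2\beta)}\bigr).
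$$

**Proof.** For (i), Lemma 3 gives $G(T)=O(T^\beta)$ with $\beta=\gamma/(\gamma+2)<1/3$, and (6) applies.

For (ii), Theorem 2 gives $B_N=O(N^\beta)$. So for each $N$ there are $\delta$ and $\epsilon$ with $\mathcal K_{\delta,\epsilon}=O(N^\beta)$ and $\delta+\epsilon=O(N^{\beta-1/2})$. Now use (2). ∎

By (ii), the total boundedness assumed in [18] is necessary for an admissible class to have regret exponent below $1/3$.

Define the *entropy exponent* and the *regret exponent* by
$$
\gamma(\mathcal F):=\limsup_{\epsilon\to0}\frac{\ln\mathcal H_\epsilon}{\ln(1/\epsilon)},\qquad\rho(\mathcal F):=\limsup_{N\to\infty}\frac{\ln R_N}{\ln N}.
$$

**Theorem 3.** *Let $0<\gamma<\infty$. An admissible class with entropy exponent $\gamma$ and regret exponent $\rho$ exists if and only if*
$$
\min\Bigl\{\frac\gamma{2\gamma+2},\frac13\Bigr\}\ \le\ \rho\ \le\ \max\Bigl\{\frac\gamma{\gamma+2},1-\frac1\gamma\Bigr\}. \tag{9}
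$$
*The class can be taken symmetric and compact in $C(\mathbf X)$, with $\mathbf X$ a compact metric space.*

The upper inequality is due to Rakhlin and Sridharan ([14], Theorem 1); their result applies because a net in the supremum norm is also a sequential cover. We prove the rest after three examples.

### Examples

Countable discrete signal spaces below are compactified by one point, at which all rules vanish.

**Ellipsoids.** Let $\mathbf X$ be the unit ball of $\ell_2$ with the weak topology. Let $\mathcal F$ consist of the rules $x\mapsto\langle u,x\rangle$ with $\sum_kk^{2/\gamma}u_k^2\le1$. The supremum norm of such a rule is $\|u\|_2$, so $\mathcal H_\epsilon\asymp\epsilon^{-\gamma}$ ([3], §1.3).

The norm $\|u\|_2$ is also the Hilbert norm for the kernel $\langle x,x'\rangle$. Hence $\mathcal K_{\delta,0}\le\mathcal H_\delta$, and Theorem 1 gives
$$
R_N=O\bigl(N^{\gamma/(2\gamma+2)}\bigr).
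$$
This is the square root of the order of (1).

**Sparse classes.** Let $\gamma>1$. Let $\mathbf X$ be the disjoint union of sets $X_j$ of size $\lceil\exp(2^{j\gamma})\rceil$, $j\ge1$, and let
$$
\mathcal F:=\Bigl\{F:\ \sum_j2^j\sum_{x\in X_j}|F(x)|\le1\Bigr\}.
$$
The rules $2^{-j}\mathbf 1_x$, $x\in X_j$, show that $\mathcal H_\epsilon\ge2^{j\gamma}$ for $\epsilon<2^{-j-1}$. Rounding all values towards zero to multiples of $\epsilon$ shows that
$$
\mathcal H_\epsilon\le\sum_{j:\,2^{-j}\ge\epsilon}\frac{2^{-j}}\epsilon\ln(2|X_j|+1).
$$
Thus $\mathcal H_\epsilon\asymp\epsilon^{-\gamma}$.

To bound $R_N$, rename the signals $1,2,\dots$ in order of first appearance. It then suffices to compete with the unit ball of $\ell_1^N$, regarded as a class of functions on $\{1,\dots,N\}$. Round its elements towards zero to multiples of $1/k$. There are at most $(2N+1)^k$ results, and the remainders have $\ell_2$ norm at most $k^{-1/2}$. Theorem 1 with the identity kernel gives
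$$
R_N\le\inf_{k\ge1}\Bigl(2k\ln(2N+1)+17\sqrt{N/k}\Bigr)=O\bigl((N\ln N)^{1/3}\bigr).
$$

**Boxes.** Let $\mathbf X=\{1,2,\dots\}$ and $\mathcal F:=\{F:|F(k)|\le k^{-1/\gamma}\text{ for all }k\}$. Coordinatewise covering and packing give $\mathcal H_\epsilon\asymp\epsilon^{-\gamma}$.

Present the signals $1,\dots,N$ with independent random signs as observations, and compare with $F(n)=N^{-1/\gamma}y_n$. This gives $R_N\ge N^{1-1/\gamma}$.

Next take $w$ uniform on $\{1,\dots,k\}$ and $\psi_i=\sqrt k\,\mathbf 1_i$. Then $A_{w,\psi}$ contains a cube of side $2k^{-1/\gamma-1/2}$. With $k$ a small multiple of $N^{\gamma/(\gamma+2)}$, Lemma 3 gives $R_N\ge cN^{\gamma/(\gamma+2)}$ for some $c>0$ and all large $N$. So boxes attain the upper end of (9).

### Proof of Theorem 3

Suppose $\rho<1/3$. For every $\beta\in(\rho,1/3)$, Corollary 2(ii) gives $\gamma\le2\beta/(1-2\beta)$, that is, $\beta\ge\gamma/(2\gamma+2)$. This proves the lower inequality in (9).

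Conversely, let $(\gamma,\rho)$ satisfy (9). Let $\mathcal F_1$ be the ellipsoid if $\gamma\le2$, and the sparse class otherwise. It has entropy exponent $\gamma$ and regret exponent at most $\rho$. The right-hand side of (9) increases continuously from $0$ as a function of $\gamma$. Hence some box $\mathcal F_2$ has entropy exponent at most $\gamma$ and regret exponent exactly $\rho$.

On the disjoint union of the two signal spaces, take all rules whose restrictions belong to $\mathcal F_1$ and $\mathcal F_2$ respectively. The entropy of this class lies between the maximum and the sum of the two entropies. The same holds for its minimax regret, as one sees by running the two strategies separately. Its exponents are therefore $\gamma$ and $\rho$. ∎

### The assumptions of Theorem 2

The threshold $1/3$ cannot be raised. For the sparse class with $\gamma>2$, inequality (2) shows that $B_N$ is at least of order $N^{\gamma/(2\gamma+2)}$, and this exponent exceeds $1/3$. But for every $\beta>1/3$ the supremum in (4) is $O((N\ln N)^{1/3})$.

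Convexity cannot be dropped either. Keep only the rules $0$ and $2^{-j}\mathbf 1_x$, $x\in X_j$, of the sparse class. The entropy is still of order $\epsilon^{-\gamma}$, so $B_N$ grows polynomially. After renaming the signals and rounding values below $1/N$ to zero, only $O(N\ln N)$ rules remain. Hence $R_N=O(\ln N)$ by Lemma 1.

### Comparison with chaining

For admissible classes with $\gamma<1$, Corollary 2(i) shows that $B_N$ is at most of the order of the chaining bound of [5]. The ellipsoids show that it can be smaller by a power of $N$. For $\gamma\ge1$, or without convexity, we do not claim that $B_N$ dominates the chaining bound.

Sequential entropy [14, 16] can also be much smaller than metric entropy, and it gives upper bounds for all classes. In the range of exponents considered here, the lower bounds in terms of sequential entropy in [14] lose logarithmic factors and concern a modified class. That paper also bounds regret from both sides by offset Rademacher complexities, with different constants inside the two processes. Theorem 2 has a narrower scope, but it compares the regret of the class itself with an ordinary covering number, with a ratio that approaches $1$.

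## 7 Conclusion

For admissible classes, metric entropy gives the following information about minimax regret.

1. If $\mathcal H_\epsilon\sim d\ln(1/\epsilon)$, then $R_N\sim d\ln N$.
2. If $\mathcal H_\epsilon\sim\tau\ln^m(1/\epsilon)$, then $R_N\sim2^{1-m}\tau\ln^mN$.
3. If the entropy exponent is $\gamma$, the regret exponent lies in the interval (9), and every point of that interval occurs. When the regret exponent is below $1/3$, it equals the growth exponent of $B_N$.

Several questions remain open.

* Is $B_N$ within logarithmic factors of $R_N$ for convex classes on a finite signal space of size polynomial in $N$, at the endpoint $\beta=1/3$?
* What is the best order of $c_\beta-1$ as $\beta\to0$?
* Does Corollary 1 have an analogue for other mixable loss functions?

## References

1. N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68, 1950.
2. N. H. Bingham, C. M. Goldie, J. L. Teugels. *Regular Variation.* Cambridge University Press, 1987.
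3. B. Carl, I. Stephani. *Entropy, Compactness and the Approximation of Operators.* Cambridge University Press, 1990.
4. N. Cesa-Bianchi, G. Lugosi. Worst-case bounds for the logarithmic loss of predictors. *Machine Learning* 43, 2001.
5. P. Gaillard, S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015. arXiv:1502.07697.
6. A. Gammerman, Y. Kalnishkan, V. Vovk. On-line prediction with kernels and the complexity approximation principle. *UAI*, 2004.
7. M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010. arXiv:0907.3754.
8. D. Haussler, M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* 25, 1997.
9. A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in functional spaces. *Uspekhi Mat. Nauk* 14(2), 1959.
10. P. Liautaud, P. Gaillard, O. Wintenberger. Minimax adaptive online nonparametric regression over Besov spaces. arXiv:2505.19741, 2025.
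11. V. D. Milman, G. Pisier. Gaussian processes and mixed volumes. *Ann. Probab.* 15, 1987.
12. J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv preprint, 2023.
13. G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press, 1989.
14. A. Rakhlin, K. Sridharan. Online nonparametric regression. *COLT*, 2014. arXiv:1402.2594.
15. R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory.* 2nd edition, Cambridge University Press, 2014.
16. A. Rakhlin, K. Sridharan. Online nonparametric regression with general loss functions. arXiv:1501.06598, 2015.
17. V. Vovk. Competitive on-line statistics. *International Statistical Review* 69, 2001.
18. V. Vovk. Metric entropy in competitive on-line prediction. arXiv preprint, September 2006.
19. R. C. Williamson, A. J. Smola, B. Schölkopf. Generalization performance of regularization networks and support vector machines via entropy numbers of compact operators. *IEEE Trans. Inform. Theory* 47, 2001.
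20. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
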